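# Optimal Linear Rates of Surrogate-based Distributed Optimisation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ agents minimises the average of private black-box costs over an intersection of private compact convex sets in $\mathbb R^n$. The convergence theorem of Li, Dong, Liang and Ding for this problem gives no rate. This paper shows that the best linear rate improves polynomially with $N$.

The dimension is fixed, function values are exact, the costs have Lipschitz gradients, and their average is strongly convex, with known constants. Communication and auxiliary problems between iterations are exact and are not charged. Suppose that the network makes $qN$ evaluations per iteration, where $q$ is fixed and $(n+1)/q$ is not an integer. Then the optimal contraction factor of the worst-case expected error has order $N^{-1/\gamma}$, where
$$\gamma=\max\{n,\ 2\lceil (n+1)/q\rceil\}.$$
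The upper and lower bounds agree up to constants, except for a factor $\ln N$ when $n=2$ and $q>3$. With one evaluation per agent per iteration, the optimal factor lies between constant multiples of $N^{-1/(2n+2)}$ and $N^{-1/(2n+12)}\ln N$. If all agents evaluate at one common point, it is bounded below independently of $N$.

**Key words:** Distributed algorithms, black-box functions, surrogate models, linear convergence, lower bounds.

## 1 Introduction

In many networked design problems, an agent can learn its cost only by running a simulation or an experiment. Optimisation then alternates between two activities. The agents perform costly evaluations in parallel, and then they cooperate on cheap surrogates to decide where to evaluate next. The basic question is how much one such iteration can achieve.

Li, Dong, Liang and Ding [1] formulated this framework for smooth, strongly convex local costs with private constraint sets. Each agent makes one evaluation per iteration, at a consensus point. Their main result [1, Corollary 1] states convergence to the optimum, without a rate. Other distributed surrogate methods appear in [2, 3].

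Linear convergence is available from distributed gradient methods [4] and from their zeroth-order counterparts [5, 6]. The contraction factors in these guarantees do not tend to zero as agents are added. High-dimensional lower bounds for communication rounds are given in [4, 7]. Recent lower bounds for exact function values [8–10] concern a single function in high dimension. Parallel search on a single function of one variable goes back at least to [11].

Two lines of work do benefit from large $N$. Building on variance reduction [12, 13], Hannah, Liu, O'Connor and Yin [14] reach accuracy $\varepsilon$ on well-conditioned sums with $O(N+N\ln(1/\varepsilon)/\ln N)$ component gradients, computed sequentially. The closest work is that of Salehkaleybar, Sharifnassab and Golestani [15]. Their multi-resolution estimator has error of order $N^{-1/\max\{n,2\}}$, up to logarithms, in a one-round statistical problem with access to gradients. It is related to multilevel Monte Carlo for parametric integration [16]. These results do not determine the best rate over many parallel iterations, especially when an agent cannot afford even one finite-difference gradient per iteration.

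This paper studies that rate, in fixed dimension and under the assumptions of Section 3. It makes three contributions.

1. For a fixed budget $q$ with $(n+1)/q\notin\mathbb Z$, a randomised algorithm contracts the expected error by $O(N^{-1/\gamma})$ per iteration. An extra factor $\ln N$ occurs only when $n=2$ and $q>3$.
2. A pipelined algorithm keeps the exact budget of [1], one evaluation per agent, and has contraction factor $O(N^{-1/(2n+12)}\ln N)$.
3. Lower bounds for all randomised algorithms show that $\gamma$ is optimal. They also show that $2n+12$ cannot be replaced by a number below $2n+2$.

Thus the number of parallel iterations falls by a factor of order $\ln N$ relative to methods with an $N$-independent rate. Individual costs need not be convex. Neither similarity between agents nor continuity of second derivatives is assumed.

Several tools are borrowed. The stored-gradient correction is that of SAGA [13], and Lemma 4 adapts the multilevel constructions of [15, 16]. Interpolation through recent points is the idea of the secant method [17]. Nested hard instances are classical [18], and tracking the affine slices left by exact observations is used in [8, 9]. To my knowledge, the rates above and the lower bounds for this model are new.

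Section 2 collects background and Section 3 states the problem. Section 4 contains the algorithms and proofs. Section 5 illustrates the rates, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the coordinate vectors, and $\mathbb B(z,h)$ is a closed ball. The projection onto a closed convex set $K$ is $\mathcal P_K$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the feasible set, including its dimension, and on the constants $\alpha,\beta$ of Assumption 2.

## 2 Preliminaries

### 2.1 Graph Theory

The agents are the vertices of an undirected graph and exchange messages along its edges. A connected graph has a spanning tree. One pass towards its root and one pass back give every agent the sum of any locally held vectors. A common random seed can be distributed in the same way.

### 2.2 Mathematical Background

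**Lemma 1** ([19]). *If $Z_1,\dots,Z_s$ are independent and $|Z_l|\le b_l$, then*
$$\mathbb P\Big(\Big|\sum_l(Z_l-\mathbb EZ_l)\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_lb_l^2}\Big).$$
*The same bound holds, with $b_l=b$, for a sample without replacement from a finite population in $[-b,b]$.*

**Lemma 2** ([20, Lemma 5.5]). *A log-concave probability density on $\mathbb R$ is bounded by the reciprocal of its standard deviation.*

Convolution preserves log-concavity. Hence a sum of $s$ independent uniform variables, each on an interval of length at least $\ell$, has a unimodal density bounded by $\sqrt{12}/(\ell\sqrt s)$.

**Definition 1.** A *$\delta$-net* of a compact convex set $K$ is a subset whose points are at least $\delta/2$ apart and which comes within distance $\delta$ of every point of $K$.

Such a net is obtained by projecting a fine finite grid onto $K$ and thinning it greedily. One deterministic rule for doing so is fixed throughout. If $K\subset\mathbb B(z,h)$, a volume comparison bounds the size of the net by $C(1+h/\delta)^n$.

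## 3 Problem Formulation

There are $N\ge2$ agents. Agent $i$ has a compact convex set $\Omega_i\subset\mathbb R^n$ and can evaluate its cost $f_i$ exactly. The problem is
$$\min_{z\in\Omega}F(z),\qquad F=\frac1N\sum_{i=1}^Nf_i,\qquad \Omega=\bigcap_{i=1}^N\Omega_i. \tag{1}$$

**Assumption 1.** The communication graph is connected.

**Assumption 2.** For known constants $0<\alpha<\beta$, each $\nabla f_i$ is $\beta$-Lipschitz on $\Omega$, and $F$ is $\alpha$-strongly convex on $\Omega$.

Let $z^*$ be the minimiser. We take $\Omega$ to have nonempty interior and, after scaling, diameter one. The algorithms evaluate only inside $\Omega$, so for a lower-dimensional set they apply in its affine hull. Fix $r>0$ and points $v_0,\dots,v_n\in\Omega$ with $v_j=v_0+re_j$ for $j\ge1$.

**Definition 2.** Let $q\ge1/N$ be real. An *algorithm with budget $q$* proceeds as follows in iteration $k=0,1,\dots$

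- Using a random seed and all earlier data, it allots at most $qN$ evaluations among the agents.
- Each agent performs its evaluations. It may choose each point using the values it has just obtained itself.
- All data may then be shared, and a decision $z_{k+1}\in\Omega$ is announced.

All rules are measurable. The *rate* of the algorithm is
$$\limsup_{k\to\infty}\Big(\sup\mathbb E\|z_k-z^*\|\Big)^{1/k},$$
where the supremum is over costs satisfying Assumption 2. The infimum of these rates is $\rho^*(N,q)$. The infimum over algorithms that allot at most one evaluation to each agent per iteration is $\rho^\circ(N)$.

**Remark 1.** Assumption 2 requires less convexity than [1], where every $f_i$ is strongly convex. As in [1], auxiliary problems that do not call the black boxes are solved exactly between iterations. Here they are convex problems over the sets $\Omega_i$, chiefly projections onto $\Omega$ or onto its intersection with a ball. Their communication cost is not counted.

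## 4 Main Results

We first construct the surrogates. We then analyse the two algorithms (Theorems 1 and 2) and prove the lower bounds (Theorem 3). Corollary 1 combines them.

### 4.1 Surrogate Construction and Selection

For $x\in\Omega$ and $t\in(0,1]$, agent $i$ can interpolate $f_i$ affinely at the $n+1$ feasible points $x+t(v_j-x)$. By the mean value theorem, the slope of this surrogate is within $\sqrt n\,\beta t$ of $\nabla f_i(x)$. We call this operation a *gradient call*. It costs $n+1$ evaluations and meets any prescribed positive tolerance.

Put $\sigma=\alpha/\beta^2$, $\theta=\sqrt{1-\alpha^2/\beta^2}$ and
$$R(x,g)=\|x-\mathcal P_\Omega(x-\sigma g)\|.$$

**Lemma 3.** *For $x\in\Omega$ and $g\in\mathbb R^n$,*
$$(1-\theta)\|x-z^*\|-\sigma\|g-\nabla F(x)\|\le R(x,g)\le2\|x-z^*\|+\sigma\|g-\nabla F(x)\|. \tag{2}$$

*Proof:* The gradient $\nabla F$ is $\alpha$-strongly monotone and $\beta$-Lipschitz. Hence $x\mapsto\mathcal P_\Omega(x-\sigma\nabla F(x))$ is a $\theta$-contraction with fixed point $z^*$. This proves (2) for $g=\nabla F(x)$. The general case follows because the projection is nonexpansive. ∎

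**Remark 2.** Suppose that $\|z-z^*\|\le h$. One gradient call per agent and one projected step replace $h$ by $(1+\theta)h/2$. These evaluations can be spread over several iterations, so $\rho^*(N,q)<1$ and $\rho^\circ(N)<1$ always.

The next lemma models the gradient on a whole ball in a single batch. Define
$$W=\begin{cases}\sqrt N,&n=1,\\ \ln^2N,&n=2,\\ 1,&n\ge3.\end{cases}$$

**Lemma 4.** *Let $z\in\Omega$, $h>0$, let $L\ge0$ be an integer, and put $\delta=2^{-L}h$. There are a $\delta$-net $X$ of $\Omega\cap\mathbb B(z,h)$ and random vectors $\Delta(x)$ such that, for every $x\in X$ and $u>0$,*
$$\mathbb P\big(\|\Delta(x)-\nabla F(x)+\nabla F(z)\|>u\delta\big)\le2n\exp(-cu^2). \tag{3}$$
*They use at most $C_0W2^{nL}$ local gradients, at positions fixed in advance, and none if $L=0$. Replacing these gradients by calls of tolerance $\zeta$ changes each $\Delta(x)$ by at most $2L\zeta$.*

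*Proof:* Let $X_0=\{z\}$, let $X_\ell$ be a $2^{-\ell}h$-net for $1\le\ell\le L$, and put $X=X_L$. Give each $x\in X_\ell$, $\ell\ge1$, a parent $x^-\in X_{\ell-1}$ within distance $2^{1-\ell}h$. With $j=L-\ell$,
$$\|\nabla f_i(x)-\nabla f_i(x^-)\|\le\beta2^{j+1}\delta .$$

If $4^j\ge N$, average this difference over all $S_j=N$ agents. Otherwise average it over $S_j$ independent, uniformly drawn agents, where
$$S_j=\begin{cases}\lceil N^{1/4}2^{3j/2}\rceil,&n=1,\\ \lceil4^j\ln N\rceil,&n=2,\\ \lceil2^{5j/2}\rceil,&n\ge3.\end{cases}$$
Let $\Delta(x)$ be the sum of these averages along the chain from $z$ to $x$. Its expectation is $\nabla F(x)-\nabla F(z)$.

In each of the three cases, direct summation gives
$$\sum_{j:\,4^j<N}\frac{4^j}{S_j}\le C,\qquad \sum_{j\ge0}2^{-nj}S_j\le CW.$$
The first bound and Lemma 1, applied to each coordinate, give (3). The second bounds the number of gradients, since $|X_\ell|\le C2^{n\ell}$. The last assertion holds because a chain has $L$ links. ∎

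The decision can be selected from the net without losing a logarithm of its size.

**Lemma 5.** *Let $X$ be a $\delta$-net of a compact convex subset of $\Omega$ containing $z^*$. Suppose that*
$$\|G(x)-\nabla F(x)\|\le\omega+Z_x\qquad(x\in X),$$
*where $\omega$ is deterministic and each $Z_x\ge0$ has the tail bound in (3). If $\hat x$ minimises $R(x,G(x))$ over $X$, then $\mathbb E\|\hat x-z^*\|^2\le C(\delta^2+\omega^2)$.*

*Proof:* Fix $x^\circ\in X$ within distance $\delta$ of $z^*$. By (2),
$$(1-\theta)\|\hat x-z^*\|\le2\delta+2\sigma\omega+\sigma Z_{x^\circ}+\sigma Z_{\hat x}. \tag{4}$$
If $\sigma Z_{\hat x}\le(1-\theta)\|\hat x-z^*\|/2$, then $\|\hat x-z^*\|\le C(\delta+\omega+Z_{x^\circ})$. The complementary event contributes at most
$$\sum_{x\in X}2n\|x-z^*\|^2\exp\big(-c\|x-z^*\|^2/\delta^2\big)\le C\delta^2 .$$
The last inequality holds because at most $C(1+u)^n$ net points lie within distance $u\delta$ of $z^*$. ∎

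### 4.2 Distributed Algorithm with a Shared Evaluation Budget

Let $m$ be a positive integer with $\vartheta:=1-(n+1)/(mq)>0$. Define
$$\rho=\begin{cases}\big(W/(qN)\big)^{1/n},&m=1,\\[2pt] \max\big\{(W/(qN))^{1/n},\,N^{-1/(2m)}\big\},&m\ge2,\end{cases}\qquad B=\Big\lfloor\frac{\vartheta qN}{4(n+1)}\Big\rfloor .$$
For $p=0,1,\dots$, let $L_p$ be the largest integer $L\ge1$ with $C_0W2^{nL}\le2^{-p-1}B$. Put $L_p=0$ if there is none.

The distance to the optimum is unknown when the evaluation points are chosen. The algorithm therefore explores several radii at once and selects one afterwards.

**Algorithm 1.**

*Initialisation.* Split the agents into $m$ groups of size at most $\lceil N/m\rceil$. Set $z_0=\dots=z_{m-1}\in\Omega$ and $h_0=\dots=h_{m-1}=1$. All calls in iteration $k$ have tolerance $\rho^{k+m}/(1+L_0)$. For $k<m-1$, perform only step 1.

*Iteration $k$.*

1. Each agent $i$ in group $k\bmod m$ makes a gradient call at $z_k$ and stores the result as $g_i$.
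2. Draw $B$ agents $I_1,\dots,I_B$ independently and uniformly. They make gradient calls at $z_k$, with results $\tilde g_1,\dots,\tilde g_B$. Set
$$G_0=\frac1N\sum_ig_i+\frac1B\sum_l(\tilde g_l-g_{I_l}).$$
3. Set
$$s_k=\rho^{k+1}+N^{-1/2}\max_{0\le j<m}\|z_k-z_{k-j}\|,\qquad b_k=h_k+s_k.$$
For every $p\ge0$, apply Lemma 4 to $(z_k,2^pb_k,L_p)$ with fresh randomness, obtaining $X^p$ and $\Delta^p$. Only finitely many $p$ require evaluations.
4. Take the least $p\ge0$ with $2^pb_k\ge2R(z_k,G_0)/(1-\theta)$. Let $z_{k+1}$ minimise $R(x,G_0+\Delta^p(x))$ over $X^p$, and set $h_{k+1}=2^{p-L_p}b_k+s_k$.

All evaluation points are determined at the start of the iteration.

**Theorem 1.** *Under Assumptions 1 and 2, there is an algorithm with budget $q$ such that*
$$\mathbb E\|z_k-z^*\|\le C^k\rho^{k-m+1}\qquad(k\ge m). \tag{5}$$
*Here $C$ depends also on $m$ and on a positive lower bound for $\vartheta$.*

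*Proof:* If $\rho>1$ or $B=0$, then $\rho\ge c$, and any constant decision satisfies (5). Otherwise use Algorithm 1.

Step 1 costs at most $(n+1)(N/m+1)\le(1-3\vartheta/4)qN$ evaluations. Steps 2 and 3 together cost at most $2(n+1)B\le\vartheta qN/2$. The budget is therefore respected. Also $B\ge cqN$, and hence $B\ge cN$.

Write $d_k=\|z_k-z^*\|$ and consider the Lyapunov function
$$V_k=h_k+d_k^2/h_k\ \ge\ 2d_k .$$
Fix $k\ge m-1$ and condition on the earlier iterations. After step 1, every stored slope satisfies
$$\|g_i-\nabla f_i(z_k)\|\le\beta\max_{j<m}\|z_k-z_{k-j}\|+\rho^{k+1}.$$
Apart from the tolerance of its calls, step 2 is an unbiased estimate from $B\ge cN$ independent samples. Hence $\omega:=\|G_0-\nabla F(z_k)\|+2\rho^{k+1}$ satisfies
$$\mathbb E\omega^2\le Cs_k^2. \tag{6}$$

Now condition also on step 2. This fixes $\omega$, $p$ and $\delta=2^{p-L_p}b_k$. Maximality of $L_p$ gives $2^{-L_p}\le C2^p\rho$. Minimality of $p$ and (2) give $2^pb_k\le C(b_k+d_k+\omega)$. Therefore
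$$\delta\le C\rho\,\frac{(b_k+d_k+\omega)^2}{b_k}\le C\rho\Big(V_k+s_k+\frac{\omega^2}{s_k}\Big). \tag{7}$$

If $d_k\le2^pb_k$, Lemmas 4 and 5 give $\mathbb Ed_{k+1}^2\le C(\delta^2+\omega^2)$. If $d_k>2^pb_k$, then $R(z_k,G_0)<(1-\theta)d_k/2$, so (2) gives $d_k\le C\omega$. In this case $d_{k+1}\le2d_k$, and the same bound holds. Since $h_{k+1}=\delta+s_k$, the conditional expectation of $V_{k+1}$ is at most $C(\delta+s_k+\omega^2/s_k)$.

Averaging over step 2 and using (6), (7) and $\rho\le1$ yields
$$\mathbb E[V_{k+1}\mid\text{earlier iterations}]\le C(\rho V_k+s_k).$$
For $m\ge2$ we have $N^{-1/2}\le\rho^m$, while for $m=1$ the maximum in $s_k$ vanishes. In both cases,
$$\mathbb EV_{k+1}\le C\Big(\rho\,\mathbb EV_k+\rho^m\sum_{j=0}^{m-1}\mathbb EV_{k-j}+\rho^{k+1}\Big).$$
Finally, $V_k\le2$ for $k<m$. Induction gives $\mathbb EV_k\le2K^k\rho^{k-m+1}$ with $K=\max\{1,C(m+2)\}$, which proves (5). ∎

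### 4.3 Distributed Algorithm with One Evaluation per Agent

Under the budget of [1], a gradient call occupies an agent for $n+1$ iterations. We replace it by a shorter measurement. For a differentiable function $f$, put
$$D_f(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x).$$
Then $|D_{f_i}(y,x)|\le\beta\|y-x\|^2/2$.

A *probe* of the pair $(y,x)$ evaluates $f_i$ at $y$, at $x$ and at $x+(y-x)/N$, in three consecutive iterations. A difference quotient then gives $D_{f_i}(y,x)$ with error at most $\beta\|y-x\|^2/(2N)$. The point $x$ need not be known when the probe starts.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\rho^\circ(N)\le CN^{-1/(2n+12)}\ln N.$$

*Proof:* By adjusting $C$, we may assume that $N$ is large. Put
$$\lambda=N^{1/(2n+12)}/\ln N,\qquad T=\lceil\ln N\rceil,$$
and let $A$ be a large constant chosen in Step 3.

The algorithm runs in epochs. Each starts from $z\in\Omega$ and a number $h>0$ with $\|z-z^*\|\le h\le1/A$. Remark 2 supplies the first such pair. The decision announced during an epoch is its starting point $z$.

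*Step 1: the schedule.* Expand $\det(v_1-v_0,\dots,v_n-v_0)=r^n$ in the vectors $v_j-z$. This shows that there are $w_1,\dots,w_n$ among $v_0,\dots,v_n$ for which the vectors $u_j=w_j-z$ satisfy
$$|\det(u_1,\dots,u_n)|\ge r^n/(n+1).$$
Put $u_0=\frac1{2n}\sum_{j\ge1}u_j$ and $w_0=z+u_0\in\Omega$.

Number the iterations of the epoch $k=-n-5,\dots,T-1$. In this proof, $z_k$ denotes an internal centre. Set $z_k=z$ and $h_k=h$ for $k\le0$, and $h_k=h\lambda^{-k}$ for $k>0$.

Randomly permute the agents and cut the list into $n+4$ nearly equal groups. In iteration $k$, group $a$ has phase $(k+a)\bmod(n+4)$. In phase $j\in\{0,\dots,n\}$, all its agents evaluate at the feasible *tracking point*
$$z_k+Ah_k(w_j-z_k).$$
In the remaining three phases, each of its agents performs one probe. Thus exactly one group finishes probing in each iteration. Probes finishing before iteration $0$ are omitted.

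Consider the group that finishes in iteration $k\ge0$. Write
$$\bar z=z_{k-2},\qquad a_j=\bar z+h_{k-2}(v_j-\bar z)\quad(0\le j\le n).$$
Let $Y_k$ be a $\frac{1-\theta}4h_{k+1}$-net of $\Omega\cap\mathbb B(z_{k-1},h_{k-1})$, so that $|Y_k|\le C\lambda^{2n}$. The group is used as follows.

- One half is divided equally among the pairs $(y,\bar z)$, where $y$ ranges over the tracking points of iterations $k-n-5,\dots,k-2$. Each pair receives at least $cN$ agents.
- The other half is divided among the pairs $(a_j,x)$ with $x\in Y_k\cup\{\bar z\}$. Each pair receives at least $cN\lambda^{-2n}$ agents.

Positions in the permuted list are reserved for these tasks in advance, using the bound on $|Y_k|$. In each pair, the first point is known at the start of iteration $k-2$ and the second at the start of iteration $k-1$. The schedule is therefore admissible.

Steps 3 and 4 turn these data into estimates $G(x)$ of $\nabla F(x)$. The centre $z_{k+1}$ minimises $R(x,G(x))$ over $Y_k$. If a linear system below is singular, any point of $Y_k$ is taken.

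*Step 2: all samples are accurate.* There are at most $N^T$ possible sequences of choices from the nets. For a fixed sequence, all pairs are deterministic. The agents assigned to a task then form a uniformly random subset of fixed size, as does each group. There are at most $CTN$ relevant means per sequence.

By Lemma 1 and a union bound, the following holds with probability at least $1-N^{-T}$. For every such sequence, each mean of $s$ probes of a pair $(y,x)$ is within
$$C\|y-x\|^2\,\frac{\ln N}{\sqrt s} \tag{8}$$
of $D_F(y,x)$. The same holds for the mean of $D_{f_i}(y,x)$ over each group, with $s$ the group size.

On this event we prove $\|z_k-z^*\|\le h_k$ by induction. Assume it for all indices up to $k$, where $k\ge0$.

*Step 3: the gradient at $\bar z$.* Let $F_a$ be the mean cost of group $a$. During iterations $k-n-5,\dots,k-2$, this group visited one tracking point $y_j$ of each phase $j\le n$, say in iteration $k_j$. Put $t_j=Ah_{k_j}$ and $t_{\min}=\min_jt_j$. The induction hypothesis gives
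$$\|(y_j-\bar z)/t_j-u_j\|\le4/A.$$
Moreover,
$$\frac{t_{\min}}{t_j}\cdot\frac{F_a(\bar z)}{t_{\min}}+\Big(\frac{y_j-\bar z}{t_j}\Big)^{T}\nabla F_a(\bar z)=\frac{F_a(y_j)-D_{F_a}(y_j,\bar z)}{t_j}. \tag{9}$$

Regard (9), for $0\le j\le n$, as a linear system in $F_a(\bar z)/t_{\min}$ and $\nabla F_a(\bar z)$. Each ratio $t_{\min}/t_j$ equals one or is at most $1/\lambda$. The matrix is therefore within $C(1/A+1/\lambda)$ of a matrix with rows $(\mathbf 1_{j\in S},u_j^T)$, for some nonempty $S\subset\{0,\dots,n\}$.

In that matrix, subtract $1/(2n)$ times the sum of rows $1,\dots,n$ from row $0$. Only the first entry of row $0$ remains, and its modulus is at least $1/(2n)$. The determinant thus has modulus at least $r^n/(2n(n+1))$, and the entries are bounded. For large $A$ and $N$, the inverse matrix of (9) has norm at most $C$.

The values $F_a(y_j)$ are known exactly. Replace $D_{F_a}(y_j,\bar z)$ by the corresponding probe mean. By (8), both lie within $Ct_j^2\ln N/\sqrt N$ of $D_F(y_j,\bar z)$. Solve (9) and average over the groups, weighted by size. This estimates $\nabla F(\bar z)$ with error at most
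$$Ch_{k-n-5}\frac{\ln N}{\sqrt N}\le Ch_{k+1}\frac{\lambda^{n+6}\ln N}{\sqrt N}. \tag{10}$$

*Step 4: the gradient on the net.* Since $a_j-a_0=rh_{k-2}e_j$ for $j\ge1$,
$$rh_{k-2}\big(\partial_jF(x)-\partial_jF(\bar z)\big)=D_F(a_j,\bar z)-D_F(a_0,\bar z)-D_F(a_j,x)+D_F(a_0,x).$$
For $x\in Y_k$, the two points in each pair are within $4h_{k-2}$ of each other. By (8), the probes estimate $\nabla F(x)-\nabla F(\bar z)$ with error at most
$$Ch_{k-2}\frac{\lambda^n\ln N}{\sqrt N}\le Ch_{k+1}\frac{\lambda^{n+3}\ln N}{\sqrt N}. \tag{11}$$

Let $G(x)$ be the sum of the two estimates. Since $\lambda^{n+6}=\sqrt N/(\ln N)^{n+6}$, bounds (10) and (11) give, for large $N$,
$$\sigma\|G(x)-\nabla F(x)\|\le(1-\theta)h_{k+1}/4\qquad(x\in Y_k).$$
Also $z^*\in\mathbb B(z_{k-1},h_{k-1})$. Inequality (4), with $Z_x=0$, now gives $\|z_{k+1}-z^*\|\le h_{k+1}$. This completes the induction.

*Step 5: verification.* In $n+1$ further iterations, all agents make a gradient call at $z_T$ with tolerance $h_T/\sigma$. Let $g$ be the mean result and put
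$$h'=\frac{R(z_T,g)+h_T}{1-\theta}.$$
By (2), we always have $\|z_T-z^*\|\le h'$. On the event of Step 2, we also have $h'\le4h_T/(1-\theta)$.

The next epoch uses a fresh permutation. It starts from $(z_T,h')$ if $h'<h$, and from $(z,h)$ otherwise. Each epoch therefore multiplies the expected radius by at most $C\lambda^{-T}+N^{-T}\le C\lambda^{-T}$, and it lasts $T+2n+6$ iterations. The rate is at most
$$C\lambda^{-1}\lambda^{(2n+6)/T}\le C/\lambda,$$
because $\ln\lambda\le T$. ∎

### 4.4 Lower Bounds

There are two obstacles to faster convergence. First, $qN$ points resolve a region only to relative scale $(qN)^{-1/n}$. Second, an agent with at most $n$ values in a region cannot determine its slope there. The unknown slopes leave a relative uncertainty of order $N^{-1/2}$ in the minimiser.

**Theorem 3.** *Fix an algorithm with budget $q$ and an integer $k\ge1$. Each bound below holds for some instance in which every $f_i$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient on $\mathbb R^n$.*

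*(i) For all $N\ge2$,*
$$\mathbb E\|z_k-z^*\|\ge\big(c\,(qN)^{-1/n}\big)^k.$$

*(ii) Let $m'=\lceil(n+1)/q\rceil$ and $\vartheta'=1-(m'-1)q/(n+1)>0$. If $N\ge8/\vartheta'$, then*
$$\mathbb E\|z_k-z^*\|\ge\frac1{\sqrt N}\Big(\frac{c}{(1+q)\sqrt N}\Big)^{\lceil k/m'\rceil},$$
*where $c$ depends also on $\vartheta'$.*

*Proof:* It suffices to prove each bound for a random instance drawn independently of the algorithm's seed. The two cases use the following parameters.

| Case | Iterations per stage | Number of stages $J$ | $\nu$ | $H$ |
|---|---|---|---|---|
| (i) | $1$ | $k$ | $0$ | $1$ |
| (ii) | $m'$ | $\lceil k/m'\rceil$ | $\vartheta'N/2$ | $\sqrt N$ |

*Step 1: the random costs.* Fix an axis-parallel cube $Q_0\subset\Omega$ with side $r_0$ and centre $x_0$. For a cube $Q$, let $w_Q(x)$ be the displacement of $x$ from its centre, divided by its side. The *plateau* of $Q$ is $\{\|w_Q\|_\infty\le1/4\}$, and its *core* is $\{\|w_Q\|_\infty\le1/8\}$.

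For an integer $M$ chosen below, split the plateau of each cube into $M^n$ equal children. Start with $Q_0$ and stop at level $J$. Cubes of level $j$ have side $r_j=r_0(2M)^{-j}$.

Let $\chi$ be smooth, supported in $(-1/2,1/2)^n$, and equal to one near $[-1/4,1/4]^n$. Put $\mu=(\alpha+\beta)/2$ and
$$f_i(x)=\frac\mu2\|x-x_0\|^2+\kappa\sum_{j=0}^J\ \sum_{Q\text{ of level }j}r_j^2\,\chi(w_Q(x))\big(\xi^0_{i,Q}+w_Q(x)^T\xi'_{i,Q}\big).$$
Each vector $\xi_{i,Q}=(\xi^0_{i,Q},\xi'_{i,Q})$ is uniform on $[-1,1]^{n+1}$. In case (ii), all these vectors are independent. In case (i), the agents form two teams of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each team shares one vector per cube, and these shared vectors are independent.

The Hessian of the term for $Q$ vanishes outside $Q$ and on its plateau. At any point, at most one term of the double sum therefore has a nonzero Hessian, whose norm is at most $C\kappa$. A sufficiently small constant $\kappa\in(0,\mu/16]$ ensures $\alpha I\preceq\nabla^2f_i\preceq\beta I$.

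*Step 2: the minimiser.* If $x_j$ lies in the core of $Q_j$, define
$$x_{j+1}=x_j-\frac{\kappa r_j}{\mu N}\sum_i\xi'_{i,Q_j}. \tag{12}$$
This point lies in the interior of the plateau of $Q_j$. For $j<J$, let $Q_{j+1}$ be a child containing it.

Let $\mathcal G_j$ be the event that $x_0,\dots,x_j$ lie in the cores of $Q_0,\dots,Q_j$, and that the first $j$ stages make at most $\nu$ evaluations in $Q_j$. The event $\mathcal G_0$ is certain. On $\mathcal G_J$, the function $F$ equals $\frac\mu2\|x-x_{J+1}\|^2$ plus a constant on the plateau of $Q_J$. Hence $z^*=x_{J+1}$ on this event.

Let $\mathcal F_j$ record the seed and all vectors of levels below $j$. Let it also record every $\xi_{i,Q}$ for which agent $i$ has evaluated in $Q$ during the first $j$ stages. This determines the run through those stages. Each vector is exposed on the basis of previously exposed information. Thus the unexposed vectors retain their original joint law given $\mathcal F_j$.

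*Step 3: landing in a core.* Work on $\mathcal G_j$ and condition on $\mathcal F_j$. In case (i), both vectors for $Q_j$ are unexposed. In case (ii), at least $N-\nu\ge N/2$ are unexposed. By (12) and Lemma 2, the coordinates of $x_{j+1}$ are independent and have unimodal densities bounded by
$$CH/r_j. \tag{13}$$

A unimodal density $\phi$ has total variation $2\sup\phi$. Comparing its integral with a Riemann sum gives
$$\Big|\sum_{l\in\mathbb Z}\phi(x+lt)-\frac1t\Big|\le2\sup\phi\qquad(t>0).$$
In each coordinate, the children's cores occupy one quarter of each period $t=r_{j+1}$. If $M\ge CH$ with $C$ large enough, then $x_{j+1}$ lies in a child's core with probability at least $8^{-n}$.

We next show that, with the same conditioning, more than $\nu$ evaluations of the first $j+1$ stages lie in $Q_{j+1}$ with probability at most $8^{-n}/2$. For this purpose, condition further on all vectors except the unexposed ones for $Q_j$.

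*Step 4: case (i).* No earlier evaluation lies in $Q_j$. Each point chosen during the new iteration depends only on the choosing agent's team vector. Given that vector, (12) shows that $x_{j+1}$ is uniform on a cube of side at least $cr_j$.

The point therefore belongs to $Q_{j+1}$ with probability at most $(C/M)^n$. A union bound over the at most $qN$ points proves the claim for $M=\lceil C(qN)^{1/n}\rceil$.

*Step 5: case (ii).* Call agent $i$ *fresh* if $\xi_i:=\xi_{i,Q_j}$ is unexposed. An evaluation by a fresh agent reveals either nothing about $\xi_i$, or one functional $\xi_i^0+w^T\xi_i'$ with $\|w\|_\infty\le1/2$.

During the first $m'-1$ iterations of the stage, at most $(1-\vartheta')N$ agents make more than $n$ evaluations. Reveal their vectors completely. At least $\vartheta'N/2$ fresh agents remain. For each of them, reveal further functionals of the same form until the rank is exactly $n$.

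Each functional was chosen from information already revealed. Consequently the remaining vectors are conditionally independent, and each is uniform on a chord of $[-1,1]^{n+1}$.

Call a chord *long* if its length is at least $\eta$. This holds whenever $\|\xi_i\|_\infty\le1-\eta$, a condition that fails with prior probability at most $(n+1)\eta$. Apply Markov's inequality to the number of failures among all fresh agents. It shows that there are at least $\vartheta'N/4$ long chords, except with probability at most $4(n+1)\eta/\vartheta'$. Choose $\eta$ to make this probability $8^{-n}/4$.

Condition on revealed data having that many long chords. The direction $(d^0,d')$ of any chord satisfies $d^0+w^Td'=0$ for some $\|w\|_\infty\le1/2$. A long chord therefore has a projection of length at least $c\eta$ onto some coordinate of $\xi_i'$.

Now consider an evaluation by any agent $i$ up to the end of the stage, including its last iteration. Its position depends only on the revealed data and $\xi_i$. Condition on $\xi_i$ as well. At least $\vartheta'N/4-1\ge\vartheta'N/8$ long chords belong to other agents. At least a fraction $1/n$ of them have a projection of length at least $c\eta$ onto the same coordinate.

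By (12) and Lemma 2, that coordinate of $x_{j+1}$ has density at most $C\sqrt N/r_j$. The evaluation lies in $Q_{j+1}$ with probability at most $C\sqrt N/M$.

Only the at most $\nu$ earlier evaluations in $Q_j$ and the at most $m'qN\le(n+1+q)N$ new ones matter. By Markov's inequality, more than $\nu$ of them lie in $Q_{j+1}$ with probability at most $C(1+q)\sqrt N/M$. This is at most $8^{-n}/4$ for $M=\lceil C(1+q)\sqrt N\rceil$ with a sufficiently large constant, which proves the claim.

*Step 6: conclusion.* In both cases,
$$\mathbb P(\mathcal G_J)\ge(8^{-n}/2)^J.$$
The decision $z_k$ is determined by $\mathcal F_J$. On $\mathcal G_J$, bound (13) applies to $z^*=x_{J+1}$, so the conditional expected error is at least $cr_J/H$. Substituting $r_J=r_0(2M)^{-J}$ proves both bounds. ∎

**Remark 3.** Suppose that all agents evaluate at the same $q$ points in each iteration. Step 4 then needs a union bound over only $q$ points, so the rate is at least $cq^{-1/n}$. In particular, no choice of surrogate or infill rule makes the rate of the common-point design of [1] tend to zero with $N$.

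### 4.5 Optimal Rates and Implementation

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $N\ge2$ and $qN\ge1$. Write $\asymp$ for equality up to constant factors.*

*(a) If $q>n+1$, then*
$$\rho^*(N,q)\asymp\frac1{q\sqrt N}\quad(n=1),\qquad \rho^*(N,q)\asymp(qN)^{-1/n}\quad(n\ge3),$$
*and*
$$\frac c{\sqrt{qN}}\le\rho^*(N,q)\le\frac{C\ln N}{\sqrt{qN}}\quad(n=2).$$
*The constants may depend on $q$, but are uniform over $q\ge n+2$.*

*(b) If $q<n+1$ and $(n+1)/q$ is not an integer, then, with constants depending also on $q$,*
$$\rho^*(N,q)\asymp N^{-1/\max\{n,\,2\lceil(n+1)/q\rceil\}}.$$

*(c) With one evaluation per agent per iteration,*
$$cN^{-1/(2n+2)}\le\rho^\circ(N)\le CN^{-1/(2n+12)}\ln N.$$

*Proof:* For (a), apply Theorem 1 with $m=1$ and Theorem 3 with $m'=\vartheta'=1$. Uniformity follows because $\vartheta\ge1/(n+2)$ when $q\ge n+2$.

For (b), take $m=m'\ge2$. When $n\le2$, the term $(W/(qN))^{1/n}$ is at most $CN^{-1/(2m)}$, so no logarithm remains.

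For (c), combine Theorem 2 with Theorem 3(ii) for $q=1$ and $m'=n+1$.

In each case, Theorem 3(i) covers the bounded range $N<8/\vartheta'$. ∎

Both algorithms need only local evaluations, a common seed, sums over the network and the auxiliary problems of Remark 1. Section 2.1 supplies the seed and the sums on every connected graph. For any $N$, one may use the better of these algorithms and the method of Remark 2. The expected errors are then summable, so $z_k\to z^*$ almost surely.

## 5 Illustrative Examples

Fix $q$ with $(n+1)/q\notin\mathbb Z$. By Theorems 1 and 3, the least number of iterations that guarantees expected error $\varepsilon$ is
$$(\gamma+o(1))\,\frac{\ln(1/\varepsilon)}{\ln N},$$
where first $\varepsilon\to0$ and then $N\to\infty$. Some values of $\gamma$ follow.

| Budget $q$ | $n=1$ | $n=2$ | $n=3$ | $n=10$ |
|---|---|---|---|---|
| $1.01$ | 4 | 6 | 8 | 22 |
| $2.1$ | 2 | 4 | 4 | 12 |
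| $4.5$ | 2 | 2 | 3 | 10 |

Every budget $1<q<1+1/n$ gives $\gamma=2n+2$. Thus an arbitrarily small surplus, together with freedom to distribute the evaluations unevenly, attains the order of the lower bound in Corollary 1(c). Once $2\lceil(n+1)/q\rceil\le n$, a larger fixed budget no longer improves the exponent.

These figures follow from the theorems, and no numerical experiments are reported. The constants depend on the dimension, the conditioning and the shape of $\Omega$, so the gain may require a large network.

## 6 Conclusion

For smooth costs with a strongly convex average, exact values and fixed dimension, the best contraction factor of distributed surrogate optimisation is polynomially small in the number of agents. Its exponent has been determined for every fixed budget $q$ with $(n+1)/q\notin\mathbb Z$. Polynomial contraction also holds with one evaluation per agent, provided that the agents may evaluate at different points.

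Three gaps remain: the factor $\ln N$ when $n=2$ and $q>3$, the general behaviour at budgets with $(n+1)/q\in\mathbb Z$, and the interval between $2n+2$ and $2n+12$ in Corollary 1(c).
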